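\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{\mathsf{Prob}}}
\newcommand{\bE}{\operatorname{\mathbb{E}}}
\newcommand{\cc}{{\boldsymbol c}}
\newcommand{\cdet}{{\boldsymbol c}^{\mathsf{det}}}
\newcommand{\ci}{{\boldsymbol c}^{\dagger}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\Id}{\mathsf{Id}}

\title{\bf A short proof of the smoothed bound for the componentwise
condition of triangular systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Take an $n\times n$ triangular linear system whose data lie in $[-1,1]$, and
add to these data independent centered Gaussians of variance $\sigma^2$.
Cheung and Cucker proved that the expected logarithm of the resulting
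componentwise condition number is at most
$\log\frac{1+\sigma}{\sigma}+5\log n+\mathcal{O}(1)$. We give a short,
self-contained proof of this bound and of the accompanying tail estimate,
with the same constants. The proof uses no determinants, and all it needs
from the Gaussian is a pointwise bound on its density. Together with
Cramer's rule, the method also gives their bounds for sparse matrices under
the same kind of perturbation, now with an arbitrary right-hand side.}
\end{quote}

\section{Introduction}

Forward substitution tends to solve a lower triangular system $Lx=b$ much
more accurately than the condition number $\kappa(L)=\|L\|\|L^{-1}\|$
predicts. J.H.~Wilkinson recorded this experience in
1963~\cite[p.~105]{Wilkinson63}. Moreover, large values of $\kappa(L)$ are
the rule for random data: D.~Viswanath and L.N.~Trefethen~\cite{ViTr98}
showed that $\kappa(L)^{1/n}\to2$ almost surely for $n\times n$ triangular
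matrices with independent standard Gaussian entries.

As N.~Higham stressed in~\cite{Higham89}, the backward error of forward
substitution is small entry by entry. The accuracy of the solution can
therefore be bounded in terms of the {\em componentwise condition number}
$\cc(L,b)$, whose definition is recalled in \S\ref{ss:cond}. D.~Cheung and
F.~Cucker proved in~\cite{ChC09} that $\log\cc(L,b)$ has expectation
$\mathcal{O}(\log n)$ for standard Gaussian data. In~\cite{ChC13} they went
on to a {\em smoothed analysis}, in the sense of D.~Spielman and
S.-H.~Teng~\cite{ST04}, in which the Gaussian may be centered at any
normalized system. Their main result is the following. We write
$\|A\|_{\max}=\max_{i,j}|a_{ij}|$.

\begin{theorem}[{\cite[Theorem~1]{ChC13}}]\label{thm:main}
Let $\sigma>0$, let $\bar L$ be an $n\times n$ lower triangular matrix with
$\|\bar L\|_{\max}\le1$, and let $\bar b\in\R^n$ with
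$\|\bar b\|_\infty\le1$. Let the lower triangular matrix $L$ and the vector
$b$ have independent entries $l_{ij}\sim N(\bar l_{ij},\sigma^2)$, for
$j\le i$, and $b_i\sim N(\bar b_i,\sigma^2)$. Then, for all $t>n(n+1)$,
$$
 \Prob\{\cc(L,b)>t\}\le
 \left(\frac{1+\sigma}{\sigma}\right)
 \left(\frac{n^3(n+1)^2}{t-n(n+1)}\right)\sqrt{\frac2\pi}
$$
and, for all $\beta>1$,
$$
 \bE(\log_\beta\cc(L,b))\le
 \log_\beta\left(\frac{1+\sigma}{\sigma}\right)+5\log_\beta n
 +\frac{2.65}{\ln\beta}.
$$
\end{theorem}

Combined with a backward error bound, this controls the expected loss of
precision in forward substitution; see~\cite[\S7]{ChC13}.

The only earlier proof of Theorem~\ref{thm:main} that we know is the original
one. It first bounds the probability that a Gaussian falls in a short
interval. To do so it maximizes this probability over a one-parameter family
of Gaussians, locates the maximizer through a transcendental equation, and
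treats the two signs of the mean separately. From this estimate it derives a
theorem on determinants of sparse matrices, from that a theorem on sparse
linear systems, and from that the triangular case. Two lemmas of~\cite{ChC09}
are used along the way.

Our goal is to replace this chain by two observations.
\begin{enumerate}
\item[(a)] Relative errors are errors on a logarithmic scale. If $y$ has
density $\varphi$, the quantity to bound is therefore $|y|\varphi(y)$. For a
Gaussian this takes one line, and it makes the maximization unnecessary.
\item[(b)] Forward substitution reads each datum only once. Hence every
component of $x$ is an affine function of that datum or of its reciprocal,
and (a) can be applied to $x$ directly, without determinants.
\end{enumerate}
From~\cite{ChC09,ChC13} we keep the general plan: write the condition number
as a sum over the data, estimate one term at a time by conditioning, take a
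union bound, and integrate the tail. Our Proposition~\ref{prop:key} is a
variant of~\cite[Proposition~1]{ChC13} with a different proof. The general
principle that a polynomial in Gaussian variables is seldom much smaller than
its derivative also appears in the work of D.~Kane~\cite[\S2.4]{Kane12}.
None of these results is assumed below.

The proof of Theorem~\ref{thm:main} is complete at the end of
Section~\ref{sec:tri}. The remaining sections show that the same two
propositions yield the other three theorems of~\cite{ChC13}, on sparse
matrices, with no loss in the constants.

\section{Preliminaries}

\subsection{Componentwise condition numbers}\label{ss:cond}

For $a,a'\in\R^p$ put $d(a',a)=\max_i|a_i'-a_i|/|a_i|$, where $0/0=0$ and
$s/0=\infty$ for $s>0$. A map $F=(F_1,\dots,F_q)$ defined near $a$ has
{\em componentwise condition number}
$$
 \cc^F(a)=\lim_{\delta\to0}\ \sup_{0<d(a',a)\le\delta}
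 \frac{d(F(a'),F(a))}{d(a',a)}
 =\max_{k\le q}\cc^{F_k}(a).
$$
The maps $(A,b)\mapsto A^{-1}b$, $A\mapsto\det A$ and $A\mapsto A^{-1}$ give
the numbers $\cc(A,b)$, $\cdet(A)$ and $\ci(A)$, respectively.

If $f$ is a real function and $y$ is one of its variables, we denote the
relative derivative of $f$ with respect to $y$ by
$$
 \eta_yf=\frac{y}{f}\,\frac{\partial f}{\partial y}.
$$
Note that $\eta_y(fg)=\eta_yf+\eta_yg$. Suppose that $f$ is differentiable at
$a$ and $f(a)\ne0$. Multiplying each $a_i$ by $1+\varepsilon_i$ causes in $f$
the relative change
$\sum_i\varepsilon_i\,\eta_{a_i}f+o(\|\varepsilon\|_\infty)$. Choosing the
worst signs gives the standard formula (cf.~\cite{GoKo93})
\begin{equation}\label{eq:sum}
 \cc^f(a)=\sum_{i=1}^p|\eta_{a_i}f|.
\end{equation}

\subsection{Sparse matrices}

The following notation, taken from~\cite{ChC13}, is used only from
Section~\ref{sec:det} on. For $S\subseteq\{1,\dots,n\}^2$, let $\MM_S$ be the
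space of real $n\times n$ matrices that vanish outside $S$. We call $S$
{\em admissible} when the determinant is not identically zero on $\MM_S$.
Given $\bar A\in\MM_S$, the notation $A\sim N_S(\bar A,\sigma^2\Id)$ means
that $A\in\MM_S$ has independent entries $a_{ij}\sim N(\bar a_{ij},\sigma^2)$
for $(i,j)\in S$.

\subsection{Smoothed analysis}

Throughout, $\sigma>0$ is fixed and
$$
 K=\left(\frac{1+\sigma}{\sigma}\right)\sqrt{\frac2\pi}.
$$
The random data always form a vector $a\sim N(\bar a,\sigma^2\Id)$ with
$\|\bar a\|_\infty\le1$. A non-zero rational function $f$ of these data is
almost surely defined and different from zero, so that~\eqref{eq:sum} applies
to it. We say that $f$ is {\em affine in} the coordinate $y$ if $f=gy+h$,
where $g$ and $h$ are rational functions of the other coordinates.

\section{Preliminary results}

This section contains the one probabilistic estimate we need, followed by the
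usual passage from a tail bound to an expectation.

\begin{proposition}\label{prop:key}
Let $a\sim N(\bar a,\sigma^2\Id)$ with $\|\bar a\|_\infty\le1$, and let $f$
be a non-zero rational function of $a$ which is affine in the coordinate $y$.
Then, for all $u>0$,
$$
 \Prob\{\eta_yf\notin[-u,1+u]\}<\frac Ku.
$$
\end{proposition}

The Gaussian enters the proof through the following lemma.

\begin{lemma}\label{lem:density}
If $|\mu|\le1$, the density $\varphi$ of $N(\mu,\sigma^2)$ satisfies
$|y|\varphi(y)\le K/2$ for all $y\in\R$.
\end{lemma}

\begin{proof}
Write $y=\mu+\sigma w$. Since $|w|e^{-w^2/2}\le1$,
\[
 |y|\varphi(y)\le\frac{(1+\sigma|w|)\,e^{-w^2/2}}{\sigma\sqrt{2\pi}}
 \le\frac{1+\sigma}{\sigma\sqrt{2\pi}}=\frac K2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $f=gy+h$. If $g$ or $h$ is the zero function, then $\eta_yf$ is $0$ or
$1$ and we are done. Otherwise, condition on the coordinates other than $y$.
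Almost surely $z=-h/g$ is then a non-zero constant, and
$$
 \eta_yf=\frac{y}{y-z},\qquad\mbox{that is,}\qquad
 \frac yz=1+\frac1{\eta_yf-1}.
$$
Hence $\eta_yf\notin[-u,1+u]$ implies $1/r<y/z<r$, where $r=1+1/u$. By
Lemma~\ref{lem:density}, the latter event has probability
\[
 \int_{1/r}^r|z|\,\varphi(zs)\,ds\le\frac K2\int_{1/r}^r\frac{ds}{s}
 =K\ln\left(1+\frac1u\right)<\frac Ku. \qedhere
\]
\end{proof}

The next statement is essentially~\cite[Proposition~2]{ChC13}. We allow the
value $\log_\beta0=-\infty$.

\begin{proposition}\label{prop:exp}
Let $B,H>0$, and let $Z\ge0$ be a random variable such that
$\Prob\{Z>t\}\le B/(t-H)$ for all $t>H$. Then, for all $\beta>1$,
$$
 \bE(\log_\beta Z)\le\log_\beta(B+H)+\frac1{\ln\beta}.
$$
\end{proposition}

\begin{proof}
For $s\ge0$ we have $(B+H)e^s-H\ge Be^s$. Therefore
\[
 \bE\left(\ln\frac Z{B+H}\right)\le\int_0^\infty\Prob\{Z>(B+H)e^s\}\,ds
 \le\int_0^\infty e^{-s}\,ds=1. \qedhere
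\]
\end{proof}

\section{Triangular systems}\label{sec:tri}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(L,b)$ has $m=n(n+3)/2$ random entries, and $x=L^{-1}b$ is given by
\begin{equation}\label{eq:forward}
 x_k=\frac1{l_{kk}}\Big(b_k-\sum_{j<k}l_{kj}x_j\Big),\qquad k=1,\dots,n.
\end{equation}
Each $x_k$ is a rational function of these entries. It is not the zero
function, since $x=b$ when $L=\Id$.

Let $y$ be one of the $m$ entries, say in row $i$. It appears only in the
$i$th of the formulas~\eqref{eq:forward}. Thus $x_1,\dots,x_{i-1}$ do not
depend on $y$, and each later $x_k$ is an affine function of $x_i$ with
coefficients that do not depend on $y$. If $y$ is not the diagonal entry
$l_{ii}$, it follows that every $x_k$ is affine in $y$, and we apply
Proposition~\ref{prop:key} to $x_k$. If $y$ is $l_{ii}$, then every $x_k$ is
affine in $1/y$, and we apply it to $yx_k$, noting that
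$\eta_y(yx_k)=1+\eta_yx_k$. In both cases, for $u>0$,
$$
 \Prob\{|\eta_yx_k|>1+u\}\le\frac Ku.
$$
There are $nm$ pairs $(k,y)$. So, except with probability at most $nmK/u$,
formula~\eqref{eq:sum} gives
$$
 \cc(L,b)=\max_k\sum_y|\eta_yx_k|\le m(1+u).
$$
Putting $t=m(1+u)$ we obtain, for all $t>m$,
\begin{equation}\label{eq:tail}
 \Prob\{\cc(L,b)>t\}\le\frac{Knm^2}{t-m}.
\end{equation}
As $m\le n(n+1)$, this implies the first assertion. The second follows
from~\eqref{eq:tail} and Proposition~\ref{prop:exp}. Indeed, $m\le2n^2$ and
$\sqrt{2/\pi}<0.8$ give $Knm^2+m\le5.2\,\frac{1+\sigma}{\sigma}\,n^5$, and
$1+\ln5.2<2.65$.
\end{proof}

\section{Determinants}\label{sec:det}

We turn to general patterns of zeros. The first result
contains~\cite[Theorem~2]{ChC13}, where the last term is $1.03/\ln\beta$.

\begin{theorem}\label{thm:det}
Let $S$ be admissible and $A\sim N_S(\bar A,\sigma^2\Id)$ with
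$\|\bar A\|_{\max}\le1$. Then, for all $t>|S|$ and $\beta>1$,
$$
 \Prob\{\cdet(A)>t\}<\frac{K|S|^2}{t-|S|}
$$
and
$$
 \bE(\log_\beta\cdet(A))<\log_\beta\left(\frac{1+\sigma}{\sigma}\right)
 +2\log_\beta|S|+\frac1{\ln\beta}.
$$
\end{theorem}

\begin{proof}
The determinant is affine in each of the $|S|$ random entries.
By~\eqref{eq:sum} and Proposition~\ref{prop:key}, the event
$\cdet(A)>|S|(1+u)$ has probability less than $|S|K/u$. Putting $t=|S|(1+u)$
gives the tail bound.

For the expectation we sharpen the constant slightly. The maximum of
$|w|e^{-w^2/2}$ is $e^{-1/2}$. Hence Lemma~\ref{lem:density},
Proposition~\ref{prop:key} and the tail bound all remain true with $K$
replaced by
$$
 K'=\left(\frac1\sigma+e^{-1/2}\right)\sqrt{\frac2\pi}<\frac1\sigma+\frac12.
$$
If $|S|\ge2$, then $K'|S|^2+|S|<\frac{1+\sigma}{\sigma}|S|^2$, and
Proposition~\ref{prop:exp} gives the claim. If $|S|=1$, then $n=1$ and
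$\cdet(A)=1$ almost surely, so the claim is trivial.
\end{proof}

\section{Sparse linear systems}

The bounds below are those of~\cite[Theorem~4]{ChC13}, once the evident
misprints there are corrected. In that theorem $b$ is a Gaussian with bounded
center. Here its distribution plays no role.

\begin{theorem}\label{thm:les}
Let $S$ be admissible and $A\sim N_S(\bar A,\sigma^2\Id)$ with
$\|\bar A\|_{\max}\le1$. Let $b\in\R^n$ be fixed, or random and independent
of $A$. Then, for all $t>2|S|$ and $\beta>1$,
$$
 \Prob\{\cc(A,b)>t\}\le\frac{4Kn|S|^2}{t-2|S|}
$$
and
$$
 \bE(\log_\beta\cc(A,b))\le\log_\beta\left(\frac{1+\sigma}{\sigma}\right)
 +2\log_\beta|S|+\log_\beta n+\frac{2.65}{\ln\beta}.
$$
\end{theorem}

We remove $b$ from the sum~\eqref{eq:sum} by means of the invariance under
row scaling, which is familiar from the work of R.~Skeel~\cite{Skeel79}.

\begin{lemma}\label{lem:rows}
Let $A\in\MM_S$ be invertible and $x=A^{-1}b$. If $x_k\ne0$, then
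$$
 \cc^{x_k}(A,b)\le2\sum_{(i,j)\in S}|\eta_{a_{ij}}x_k|.
$$
\end{lemma}

\begin{proof}
Multiplying the $i$th equation by $\lambda\ne0$ does not change $x_k$.
Differentiating at $\lambda=1$ gives
$\eta_{b_i}x_k=-\sum_j\eta_{a_{ij}}x_k$. Now use~\eqref{eq:sum} and the
triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:les}]
By conditioning, it suffices to prove the tail bound for fixed $b$. Cramer's
rule gives $x_k=P_k/Q$, where $Q=\det A$ and $P_k$ is the same determinant
with $b$ in place of the $k$th column. We regard these as polynomials on
$\MM_S$. They are affine in each entry, and $Q$ is not the zero polynomial.

Suppose that $P_k$ is the zero polynomial and that $A$ is invertible. A small
componentwise perturbation of $(A,b)$ has the form $(A',Db)$, with
$A'\in\MM_S$ and $D$ diagonal, both invertible. Its solution is that of
$(D^{-1}A',b)$, whose $k$th component is zero because $D^{-1}A'\in\MM_S$.
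Thus $\cc^{x_k}(A,b)=0$, and we may discard such indices $k$. For the others,
$x_k\ne0$ almost surely.

Let $u>0$. For each $(i,j)\in S$ apply Proposition~\ref{prop:key}, with
$y=a_{ij}$, to $Q$ and to the remaining $P_k$ with $k\ne j$. These are at
most $n$ polynomials. No estimate is needed for $P_j$, which does not involve
$a_{ij}$. Hence, except with probability at most $n|S|K/u$, all the numbers
$\eta_{a_{ij}}Q$ and $\eta_{a_{ij}}P_k$ lie in $[-u,1+u]$. In that case
$$
 |\eta_{a_{ij}}x_k|=|\eta_{a_{ij}}P_k-\eta_{a_{ij}}Q|\le1+2u,
$$
and Lemma~\ref{lem:rows} gives $\cc(A,b)\le2|S|(1+2u)$. Putting
$t=2|S|(1+2u)$ proves the tail bound. The bound on the expectation follows
from Proposition~\ref{prop:exp}, since
$4Kn|S|^2+2|S|\le5.2\,\frac{1+\sigma}{\sigma}\,n|S|^2$.
\end{proof}

\section{Matrix inversion}

Because Theorem~\ref{thm:les} allows a fixed right-hand side, it also yields
the upper bounds of~\cite[Theorem~3]{ChC13}.

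\begin{theorem}\label{thm:inv}
Let $S$ be admissible and $A\sim N_S(\bar A,\sigma^2\Id)$ with
$\|\bar A\|_{\max}\le1$. Then, for all $t>2|S|$ and $\beta>1$,
$$
 \Prob\{\ci(A)>t\}\le\frac{4Kn^2|S|^2}{t-2|S|}
$$
and
$$
 \bE(\log_\beta\ci(A))\le\log_\beta\left(\frac{1+\sigma}{\sigma}\right)
 +2\log_\beta(n|S|)+\frac{2.65}{\ln\beta}.
$$
\end{theorem}

\begin{proof}
The $j$th column of $A^{-1}$ solves $Ax=e_j$, where $e_j$ is the $j$th
coordinate vector. A perturbation of $A$ alone is a particular perturbation
of $(A,e_j)$, so $\ci(A)\le\max_j\cc(A,e_j)$. The tail bound follows from
Theorem~\ref{thm:les} by a union bound over $j$. Finally, apply
Proposition~\ref{prop:exp}, using
$4Kn^2|S|^2+2|S|\le5.2\,\frac{1+\sigma}{\sigma}\,n^2|S|^2$.
\end{proof}

\end{document}
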